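# A Short Proof of the Second-Order Guarantee for Model-Based Adversarial Imitation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhou and Zhang (2026) proved a horizon-free, second-order regret bound for the imitation learning algorithm MB-AIL under general function approximation. Their proof imports an analysis that removes exceptional episodes and then compares variances through a recursion over higher moments. We give a short proof that needs neither step. We apply the quadratic $y+\lambda y^2$ to the learned model's running forecast of the return. Its curvature cancels the variance of the learned value function at each step, and its expected final value is $\lambda$ times the true variance of the return. Stopping the calculation once the accumulated model error exceeds one reduces exploration to the ordinary eluder count. The algorithm, confidence radius and rate are unchanged, and all lemmas are proved here.

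## 1 Introduction

In adversarial imitation learning (AIL), a learner receives $N$ expert trajectories and runs $K$ episodes without seeing rewards. It must match the expert's value for every reward in a given class. The algorithm MB-AIL of Li et al. (2026) combines a no-regret reward learner with optimistic planning over a maximum likelihood confidence set. Their main result, Theorem 5.1, bounds the regret by the variances of the returns, with only logarithmic explicit dependence on the horizon $H$.

The hard part is the error caused by planning in a wrong model. Li et al. treat it with the machinery of Z. Wang et al. (2024), which overcomes two obstacles. First, the model stays fixed for $H$ steps, so a direct eluder argument loses a factor of $H$. Second, the one-step error involves the variance of the *learned* value function, whereas the theorem involves the variance of the *true* return. The first obstacle is handled by a second eluder argument, and the second by a recursion over moments of order $2^m$. This suggests a question:

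> *Can the same guarantee be obtained from a single telescoping sum?*

We show that it can. Our contributions are as follows.

- We prove a second-order simulation inequality (Lemma A.4) by telescoping one quadratic potential. It uses no moment recursion and no comparison of two value functions.
- The inequality charges an episode only until its accumulated model error exceeds one. The usual eluder count then applies with its budget increased by one (Lemma A.6).
- We deduce the upper bound of Li et al. with explicit constants, treating finite and infinite classes together.

Beyond elementary probability, the only outside result is the regret bound of Follow-the-Regularized-Leader (FTRL), which the original proof also takes as given. The lower bound of Li et al. is a separate result that we do not treat.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Lambda_n=\{1/j:j\in[n]\}$, and $x=(s,a)$ for a state-action pair. The squared Hellinger distance is $\mathbb H^2(p,q)=\sum(\sqrt p-\sqrt q)^2\in[0,2]$. The symbol $\tilde O$ hides polylogarithmic factors in $K,H,N$, and logarithms inside it count as at least one. We write sums over the state space $\mathcal S$. For continuous states, read them as integrals against a reference measure of mass $|\mathcal S|$.

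## 2 Related Works

**Theory of Adversarial Imitation Learning.** No-regret reward learning goes back to Syed and Schapire (2007). The split into a reward error and a policy error appears in Shani et al. (2022) and Xu et al. (2024). We keep this split, and our bound on the reward error is a condensed form of the argument of Li et al. (2026). Zhou et al. (2026) obtain fast rates for a different algorithm and a regularized objective. We know of no earlier proof of the MB-AIL bound other than the original one.

**Horizon-Free and Second-Order Analysis.** The closest work is Z. Wang et al. (2024). Table 1 compares the arguments. Telescoping squared values and recursing over moments appear in Zhang, Ji and Du (2021). In tabular problems, a variance inequality of Chen et al. (2021) can shorten such recursions. Discarding the end of an episode is also a known device (Zhang, Yang, Ji and Du, 2021), and Goel et al. (2026) stop at a threshold on cumulative Hellinger distance in selective imitation. What we add is the potential argument of Lemma A.4 and its combination with this stopping rule.

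**Hellinger Distance and Eluder Dimension.** Inequality (6) below is a form of the mean comparison of K. Wang et al. (2024, Lemma 4.3). Foster, Block and Misra (2024) obtain variance-dependent bounds for behavior cloning from the Hellinger distance between whole trajectories. That viewpoint, with the Hellinger chain rule (Jayram, 2009; Foster, Han, Qian and Rakhlin, 2024, Lemma D.2), offers another route to an unstopped version of Lemma A.4. Our proof needs no chain rule. The arguments for concentration (Freedman, 1975), likelihood (van de Geer, 2000; T. Zhang, 2006) and eluder counting (Russo and Van Roy, 2013; Liu et al., 2022) are standard, and we include them in full.

*Table 1: Comparison of the proofs.*

| Task | Li et al., using Z. Wang et al. | This paper |
|---|---|---|
| Handle a model that is fixed for $H$ steps | Count exceptional episodes by a second eluder argument at a finer scale | Add one to the eluder budget |
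| Remove the variance of the learned value | Recursion over moments, with concentration at each level | Cancellation in one step |
| Reach the variance of the return | Convert a sum of one-step variances | Read off the final potential |
| Cover infinite classes | A second pass through the proof | The same pass |

## 3 Preliminaries

**Time-homogeneous Episodic MDPs.** The environment has state space $\mathcal S$, action space $\mathcal A$, horizon $H$, initial state $s_1$ and unknown kernel $P^\star$. Policies are Markov and may be stochastic and depend on $h$. For a trajectory $\tau=(x_1,\dots,x_H,s_{H+1})$ and a reward $r:\mathcal S\times\mathcal A\to[0,1]$, put $r(\tau)=\sum_h r(x_h)$. Values in a model $P$ are given by $V^\pi_{H+1;P;r}=0$ and

$$V^\pi_{h;P;r}(s)=\mathbb E_{a\sim\pi_h(s)}\big[r(s,a)+[PV^\pi_{h+1;P;r}](s,a)\big],$$

where $[Pf](x)=\sum_{s'}P(s'|x)f(s')$. We write $V^\pi_r$ and $\mathrm{VaR}^\pi_r$ for the mean and variance of $r(\tau)$ when $\pi$ is run in $P^\star$.

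**Online Adversarial Imitation Learning.** The learner has classes $\Pi,\mathcal R,\mathcal P$ of policies, rewards and models, and independent trajectories $\tau^E_1,\dots,\tau^E_N$ of an expert $\pi^E$. If it chooses $\pi^1,\dots,\pi^K$, then

$$\mathrm{Regret}(K)=\max_{r\in\mathcal R}\sum_{k=1}^K\big(V^{\pi^E}_r-V^{\pi^k}_r\big).$$

Put $\mathrm{VaR}_k=\max_{r\in\mathcal R}\mathrm{VaR}^{\pi^k}_r$ and $\mathrm{VaR}_E=\max_{r\in\mathcal R}\mathrm{VaR}^{\pi^E}_r$.

**General Function Approximation.** For $P\in\mathcal P$, let $g_P(x)=\mathbb H^2(P(\cdot|x),P^\star(\cdot|x))$. We use the complexity measures of Li et al. at the same scales. The first is written out with the standard quantifiers of Russo and Van Roy (2013), whose definition they cite.

**Definition 3.1 ($\ell_1$ eluder dimension).** $d_E$ is the largest length of a sequence $z_1,\dots,z_n\in\mathcal S\times\mathcal A$ for which there are $\epsilon\ge1/(KH)$ and $P_1,\dots,P_n\in\mathcal P$ with

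$$\sum_{j<t}g_{P_t}(z_j)\le\epsilon<g_{P_t}(z_t)\qquad\text{for all }t\in[n].$$

**Definition 3.2 (Covering number).** $\mathcal N_{\mathcal R}$ is the least size of a set $\mathcal R'\subseteq\mathcal R$ that approximates every $r\in\mathcal R$ within $1/(H\max\{K,N\})$ in supremum norm.

**Definition 3.3 (Bracketing number).** $\mathcal N_{\mathcal P}$ is the least number of pairs $(l,u)$ with $\|u-l\|_\infty\le1/(KH|\mathcal S|)$ such that each $P\in\mathcal P$ satisfies $l\le P\le u$ for some pair.

**Assumption 3.4 (Bounded cumulative rewards).** For all $r\in\mathcal R$, every possible trajectory has $r(\tau)\in[0,1]$.

Here "possible" refers to any starting state and any model in $\mathcal P$. We use only two consequences: real returns lie in $[0,1]$, and $V^\pi_{h;P;r}\in[0,1]$ for all $P\in\mathcal P$. Both are also standing hypotheses of the lemmas of Z. Wang et al. used in the original proof.

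**Assumption 3.5 (Realizability).** $P^\star\in\mathcal P$ and $\pi^E\in\Pi$.

The second condition is used only to get $V^{\pi^E}_r\le\max_{\pi\in\Pi}V^\pi_r$. It may be replaced by the condition that $\Pi$ contains an optimal policy for each reward played.

## 4 Model-based Adversarial Imitation Learning

We recall the algorithm of Li et al. (2026).

> **Algorithm 1 (MB-AIL).** Let $\pi^0$ be uniform. For $k=1,\dots,K$:
>
> 1. Run $\pi^{k-1}$ to get $\tau_{k-1}$. Let $\mathcal D_k$ be the list of transitions in $\tau_0,\dots,\tau_{k-1}$.
> 2. Pass the loss $\mathcal L_{k-1}(r)=r(\tau_{k-1})-\frac1N\sum_n r(\tau^E_n)$ to the reward learner, which returns $r^k$.
> 3. With $\ell_k(P)=\sum_{(x,s')\in\mathcal D_k}\log P(s'|x)$, set $\widehat{\mathcal P}^k=\{P\in\mathcal P:\ell_k(P)\ge\max_{\mathcal P}\ell_k-\beta\}$.
> 4. Choose $(\pi^k,P^k)\in\Pi\times\widehat{\mathcal P}^k$ to maximize $V^\pi_{1;P;r^k}(s_1)$.
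>
> Return the uniform mixture $\bar\pi$ of $\pi^1,\dots,\pi^K$.

**Reward Learning.** For the analysis, draw one more trajectory $\tau_K$ from $\pi^K$. As in the original paper, the optimization error is

$$\epsilon_{\rm opt}=\frac1K\max_{r\in\mathcal R}\sum_{k=1}^K\big(\mathcal L_k(r^k)-\mathcal L_k(r)\big).$$

The FTRL guarantee is the following (Shalev-Shwartz, 2012, Theorem 2.11). On a convex domain, suppose the losses are convex and $G$-Lipschitz in some norm. Suppose the regularizer is $1$-strongly convex in that norm and has range at most $D^2$. Then FTRL, with the regularizer suitably scaled, has regret at most $2DG\sqrt n$ over $n$ rounds. Since $|\mathcal L_0|\le1$,

$$\epsilon_{\rm opt}\le\frac{2DG\sqrt{K+1}+2}{K}=O(1/\sqrt K).\tag{1}$$

Li et al. use (1) with the FTRL constant suppressed, and we follow them when writing $O(1/\sqrt K)$.

We allow $r^k$ to lie in the convex hull of $\mathcal R$. Variance is convex in $r$, so we still have $\mathrm{VaR}^{\pi^k}_{r^k}\le\mathrm{VaR}_k$. Thus FTRL is available for every class: entropic FTRL on mixtures of $\mathcal R'$ has $G=1$ and $D^2=\log\mathcal N_{\mathcal R}$, and the cover adds at most $2/K$ to (1).

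## 5 Theoretical Analysis

**Theorem 5.1.** Let $\delta\in(0,1)$ and $\beta=7\log(K\mathcal N_{\mathcal P}/\delta)$. Put

$$\iota=\log\frac{4(K+N)\mathcal N_{\mathcal R}}{\delta},\qquad \Gamma=d_E\,\beta\log(2KH)+\iota,\qquad W=\sum_{k=1}^K\mathrm{VaR}_k.$$

Under Assumptions 3.4 and 3.5, Algorithm 1 with any reward learner satisfies, with probability at least $1-\delta$,

$$\frac{\mathrm{Regret}(K)}K\le\frac{75\sqrt{W\Gamma}+458\,\Gamma}{K}+4\sqrt{\frac{\mathrm{VaR}_E\,\iota}{N}}+\frac{4\iota}N+\epsilon_{\rm opt}.\tag{2}$$

In particular, substituting the FTRL rate (1) gives Theorem 5.1 of Li et al.:

$$\begin{aligned}\frac{\mathrm{Regret}(K)}K\le{}&\tilde O\Bigg(\frac1K\sqrt{Wd_E\log\frac{\mathcal N_{\mathcal P}}\delta}+\frac1K\sqrt{W\log\frac{\mathcal N_{\mathcal R}}\delta}+\frac{d_E\log\frac{\mathcal N_{\mathcal P}}\delta+\log\frac{\mathcal N_{\mathcal R}}\delta}{K}\Bigg)\\&+\tilde O\Bigg(\sqrt{\frac{\mathrm{VaR}_E}{N}\log\frac{\mathcal N_{\mathcal R}}\delta}+\frac{\log\frac{\mathcal N_{\mathcal R}}\delta}{N}+\frac1{\sqrt K}\Bigg).\end{aligned}$$

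The proof is in Appendix A. The imitation gap of $\bar\pi$ equals $\mathrm{Regret}(K)/K$, so the sample complexity follows by making each term of (2) a small multiple of $\epsilon$.

**Corollary 5.2.** Suppose also that $\mathrm{VaR}_k\le\sigma^2$ for all $k$ and $\epsilon_{\rm opt}\le c_{\rm opt}/\sqrt K$. There is an absolute constant $c$ such that, if

$$K\ge c\Big(\frac{c_{\rm opt}^2+\sigma^2\Gamma}{\epsilon^2}+\frac\Gamma\epsilon\Big)\quad\text{and}\quad N\ge c\Big(\frac{\mathrm{VaR}_E\,\iota}{\epsilon^2}+\frac\iota\epsilon\Big),$$

then $\max_{r\in\mathcal R}(V^{\pi^E}_r-V^{\bar\pi}_r)\le\epsilon$ with probability at least $1-\delta$.

**Remark 5.3 (The optimization term).** The constant in the term $1/\sqrt K$ is that of FTRL, here as in the original proof, and it depends on the reward class. Appendix B shows that no proof can make it universal. This is why (2) displays $\epsilon_{\rm opt}$.

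**Remark 5.4 (Reinforcement learning).** Take a single reward and let $\pi^E$ be optimal for it. Then Lemma A.2 recovers the online regret bound of Z. Wang et al. (2024), up to logarithmic factors.

## 6 Conclusion

The second-order guarantee for MB-AIL follows from one stopped potential argument and the standard concentration, likelihood and eluder bounds. The variance of the learned value function never has to be estimated, because it cancels at the step where it appears.

## A Proof of the Upper Bound

### A.1 Proof of Theorem 5.1

The bound is trivial for $K=1$. Assume $K\ge2$, so that $\iota\ge2$ and $\beta\ge3$. Write $\mathrm{Regret}(K)=\mathrm{RewErr}+\mathrm{PolErr}$, where the policy error is

$$\mathrm{PolErr}=\sum_{k=1}^K\big(V^{\pi^E}_{r^k}-V^{\pi^k}_{r^k}\big)$$

and the reward error is the remainder.

**Lemma A.1 (Reward error).** With probability at least $1-\delta/2$, for all $\lambda\in\Lambda_K$,

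$$\mathrm{RewErr}\le2\lambda W+\frac{3\iota}\lambda+K\Big(4\sqrt{\mathrm{VaR}_E\,\iota/N}+4\iota/N+\epsilon_{\rm opt}\Big).$$

**Lemma A.2 (Policy error).** With probability at least $1-\delta/2$, for all $\lambda\in(0,1]$,

$$\mathrm{PolErr}\le\lambda W+455\,\Gamma/\lambda.$$

For $c>0$ and $0\le w\le n^2c$, the choice $1/\lambda=\max\{1,\lceil\sqrt{w/c}\,\rceil\}$ shows that

$$\min_{\lambda\in\Lambda_n}\big(\lambda w+c/\lambda\big)\le2\sqrt{wc}+c.\tag{3}$$

Add the two lemmas and apply (3) with $n=K$, $w=3W$ and $c=458\,\Gamma$. This gives (2). ∎

Below, $\mathbb E_k$ denotes expectation given everything before $\tau_k$ is drawn, including the demonstrations and $(r^k,\pi^k,P^k)$.

### A.2 Upper Bound for the Reward Error

#### A.2.1 Technical Lemma

**Lemma A.3 (Freedman's inequality).** Let $X_1,\dots,X_n$ be martingale differences with $|X_i|\le1$ and conditional variances $v_i$. With probability at least $1-ne^{-\iota}$,

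$$\sum_iX_i\le\lambda\sum_iv_i+\iota/\lambda\qquad\text{for all }\lambda\in\Lambda_n.$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional mean of $e^{\lambda X_i-\lambda^2v_i}$ is at most one. Apply Markov's inequality to the product of these factors, and take a union bound over $\lambda$. ∎

#### A.2.2 Proof of Lemma A.1

Let $\xi_E(r)=\frac1N\sum_nr(\tau^E_n)-V^{\pi^E}_r$ and $\xi_k(r)=r(\tau_k)-V^{\pi^k}_r$. Then $V^{\pi^E}_r-V^{\pi^k}_r=-\mathcal L_k(r)+\xi_k(r)-\xi_E(r)$. Use this at $r$ and at $r^k$. Since $\xi_E$ is linear and $r^k$ is in the convex hull of $\mathcal R$,

$$\mathrm{RewErr}\le K\epsilon_{\rm opt}+2K\sup_{r\in\mathcal R}|\xi_E(r)|+\sup_{r\in\mathcal R}\sum_k\xi_k(r)-\sum_k\xi_k(r^k).\tag{4}$$

Apply Lemma A.3 to the sums $\pm N\xi_E(r)$ and $\sum_k\xi_k(r)$ for each $r\in\mathcal R'$, and to $-\sum_k\xi_k(r^k)$. The total conditional variance is at most $N\,\mathrm{VaR}_E$ for the expert sums and at most $W$ for the others. The failure probability is at most $2\mathcal N_{\mathcal R}(N+K)e^{-\iota}=\delta/2$.

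Replacing $r$ by its approximation in $\mathcal R'$ changes each $\xi$ by at most $2/\max\{K,N\}$. Using (3) for the expert sums, we get, for all $r\in\mathcal R$ and $\lambda\in\Lambda_K$,

$$|\xi_E(r)|\le2\sqrt{\frac{\mathrm{VaR}_E\,\iota}N}+\frac{\iota+2}N,\qquad\sum_k\big(\xi_k(r)-\xi_k(r^k)\big)\le2\lambda W+\frac{2\iota}\lambda+2.$$

Substitute into (4) and use $\iota\ge2$. ∎

### A.3 Upper Bound for the Policy Error

#### A.3.1 Technical Lemmas

For a model $P$ and a trajectory $\tau$, define a stopping step and the *stopped error*:

$$T=\max\Big\{h\in[H]:\sum_{t<h}g_P(x_t)\le1\Big\},\qquad Y=\sum_{h\le T}g_P(x_h).\tag{5}$$

Then $0\le Y\le3$, and $T<H$ implies $Y>1$. The event $\{h\le T\}$ is determined by $x_1,\dots,x_{h-1}$.

**Lemma A.4 (Stopped simulation inequality).** Let $\pi$ be a policy, $P\in\mathcal P$, and $r$ a reward in the convex hull of $\mathcal R$. For every $\lambda\in(0,1]$,

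$$V^\pi_{1;P;r}(s_1)-V^\pi_r\le\lambda\,\mathrm{VaR}^\pi_r+\frac{35}\lambda\,\mathbb E[Y],$$

where $\tau$ is drawn by running $\pi$ in $P^\star$.

*Proof.* Put $U_h=V^\pi_{h;P;r}$. Define the centered forecast of the return and the potential by

$$F_h=\sum_{t<h}r(x_t)+U_h(s_h)-V^\pi_r\in[-1,2],\qquad\varphi(y)=y+\lambda y^2.$$

The function $\varphi$ is convex and $5$-Lipschitz on $[-1,2]$. The quantity to be bounded is $F_1\le\varphi(F_1)$. At the other end, $F_{H+1}=r(\tau)-V^\pi_r$, so $\mathbb E\varphi(F_{H+1})=\lambda\,\mathrm{VaR}^\pi_r$.

*One step.* Condition on $x_1,\dots,x_h$, and let $m$ and $v$ be the conditional mean and variance of $F_{h+1}$. Write $p=P(\cdot|x_h)$, $q=P^\star(\cdot|x_h)$ and $g=g_P(x_h)$. Let $\Delta=\sum(p-q)U_{h+1}$ be the model's one-step error. The function $f=U_{h+1}-\sum qU_{h+1}$ satisfies $|f|\le1$ and $\sum qf^2=v$. By Cauchy–Schwarz,

$$|\Delta|=\Big|2\sum f\sqrt q\,(\sqrt p-\sqrt q)+\sum f\,(\sqrt p-\sqrt q)^2\Big|\le2\sqrt{vg}+g.\tag{6}$$

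Since $10\sqrt{vg}\le\lambda v+25g/\lambda$, this gives $5|\Delta|\le\lambda v+30g/\lambda$. Both $m$ and $m+\Delta$ lie in $[-1,2]$, so

$$\varphi(m+\Delta)\le\varphi(m)+\lambda v+\frac{30g}\lambda=\mathbb E\big[\varphi(F_{h+1})\mid x_1,\dots,x_h\big]+\frac{30g}\lambda.\tag{7}$$

The equality holds because $\varphi$ is quadratic, and it removes $v$ from the calculation.

*Telescoping.* By the Bellman equation for $P$, the average of $m+\Delta$ over $a_h\sim\pi_h(s_h)$ is $F_h$. By Jensen's inequality, $\varphi(F_h)$ is therefore at most the average over $a_h$ of the right side of (7). Multiply by $\mathbf 1\{h\le T\}$, take expectations and sum over $h$:

$$\varphi(F_1)\le\mathbb E\varphi(F_{T+1})+\frac{30}\lambda\mathbb E[Y].$$

Finally,

$$|F_{T+1}-F_{H+1}|=\Big|U_{T+1}(s_{T+1})-\sum_{t>T}r(x_t)\Big|\le\mathbf 1\{T<H\}\le Y.$$

Hence $\mathbb E\varphi(F_{T+1})\le\lambda\,\mathrm{VaR}^\pi_r+5\,\mathbb E[Y]$, and the lemma follows. ∎

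**Lemma A.5 (Likelihood bound).** With probability at least $1-\delta/4$, for all $k\in[K]$,

$$P^\star\in\widehat{\mathcal P}^k\qquad\text{and}\qquad\sum_{(x,s')\in\mathcal D_k}g_{P^k}(x)\le4\beta.$$

*Proof.* For each upper bracket $u$ in Definition 3.3, let $b_u(x)=\sum_{s'}\sqrt{u(s'|x)P^\star(s'|x)}$. Given the past and $x$, the factor $e^{1-b_u(x)}\sqrt{u(s'|x)/P^\star(s'|x)}$ has mean $b_u(x)e^{1-b_u(x)}\le1$. The running product of these factors is thus a nonnegative supermartingale. By the maximal inequality and a union bound, with probability at least $1-\delta/4$, for all $u$ and $k$,

$$\sum_{\mathcal D_k}(1-b_u(x))\le\tfrac12\big(\ell_k(P^\star)-\ell_k(u)\big)+\log(4\mathcal N_{\mathcal P}/\delta).$$

Let $P\in\mathcal P$ have upper bracket $u$, and put $\eta=1/(KH)$. Then $\ell_k(u)\ge\ell_k(P)$. At each $x$ we have $\sum(\sqrt u-\sqrt P)^2\le\sum(u-P)\le\eta$, so

$$g_P(x)\le2\sum(\sqrt u-\sqrt P)^2+2\sum(\sqrt u-\sqrt{P^\star})^2\le4\eta+4(1-b_u(x)).$$

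There are at most $KH$ transitions in $\mathcal D_k$, and $4+4\log(4\mathcal N_{\mathcal P}/\delta)\le2\beta$ because $K\ge2$. Therefore

$$0\le\sum_{\mathcal D_k}g_P(x)\le2\big(\ell_k(P^\star)-\ell_k(P)\big)+2\beta\qquad\text{for all }P\in\mathcal P.$$

Comparing the two ends gives $P^\star\in\widehat{\mathcal P}^k$. For $P=P^k$, the right side is at most $4\beta$ by the definition of $\widehat{\mathcal P}^k$. ∎

Let $T_k$ and $Y_k$ be the quantities (5) for the model $P^k$ and the trajectory $\tau_k$, whose state-action pairs we denote by $x^k_h$.

**Lemma A.6 (Eluder count).** On the event of Lemma A.5,

$$\sum_{k=1}^KY_k\le1+5d_E\,\beta\log(2KH).$$

*Proof.* Keep only the steps $(k,h)$ with $k\in[K]$ and $h\le T_k$, in time order. At each kept step, the sum of $g_{P^k}$ over all earlier kept steps is at most $B=4\beta+1$. Indeed, earlier episodes contribute at most $4\beta$, and the current one contributes at most $1$ by (5).

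Let $n(\epsilon)$ count the kept steps with $g_{P^k}(x^k_h)>\epsilon$, and fix $\epsilon\ge1/(KH)$. Start with a sequence of empty lists. Append each counted step, in order, to the first list on which its function $g_{P^k}$ sums to at most $\epsilon$. The lists are disjoint, so a step passes over at most $B/\epsilon$ of them. Each list satisfies Definition 3.1 and has length at most $d_E$. Thus $n(\epsilon)\le d_E(1+B/\epsilon)$.

Using $n(\epsilon)\le KH$ for smaller $\epsilon$, we obtain

$$\sum_kY_k=\int_0^2n(\epsilon)\,d\epsilon\le1+d_E\big(2+B\log(2KH)\big)\le1+5d_E\,\beta\log(2KH).\qquad∎$$

#### A.3.2 Proof of Lemma A.2

Let $M=\sum_k\mathbb E_kY_k$. The martingale differences $(\mathbb E_kY_k-Y_k)/3$ lie in $[-1,1]$ and have conditional variance at most $\mathbb E_kY_k/3$. By Lemma A.3 with $\lambda=1/2$, with probability at least $1-Ke^{-\iota}\ge1-\delta/4$,

$$\tfrac13\Big(M-\sum_kY_k\Big)\le\tfrac16M+2\iota.$$

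Suppose the event of Lemma A.5 also holds. Lemma A.6 then gives $M\le2\sum_kY_k+12\iota\le13\,\Gamma$.

The pair $(\pi^E,P^\star)$ is feasible in Step 4, so $V^{\pi^E}_{r^k}\le V^{\pi^k}_{1;P^k;r^k}(s_1)$. Applying Lemma A.4 to each $(\pi^k,P^k,r^k)$ yields, for all $\lambda\in(0,1]$,

$$\mathrm{PolErr}\le\sum_k\big(V^{\pi^k}_{1;P^k;r^k}(s_1)-V^{\pi^k}_{r^k}\big)\le\lambda W+\frac{35M}\lambda\le\lambda W+\frac{455\,\Gamma}\lambda.\qquad∎$$

## B Additional Discussion of the Optimization Term

This appendix justifies Remark 5.3 and is not used in the proof above.

**Proposition B.1.** For all large $K$, there is an instance with a single model and $\log|\mathcal R|=O(\sqrt K)$ that has the following property. If Step 4 breaks ties in favor of deterministic policies, then $W=0$ and $\mathrm{Regret}(K)/K\ge K^{-1/4}/4$ for every reward learner.

*Proof.* Take one state, $H=1$, $2K$ actions and the uniform expert, and let $\Pi$ contain all policies. Each $\pi^k$ plays a single action, so $W=0$.

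Fix a sequence of $K$ actions with empirical distribution $\nu$, and draw $r$ uniformly from $\{0,1\}^{2K}$. The average gap under $r$ is

$$\sum_a\Big(\frac1{2K}-\nu(a)\Big)\Big(r(a)-\frac12\Big).$$

Choose $K$ actions absent from the sequence. They contribute $S/(4K)$, where $S$ is a sum of $K$ independent signs. The other actions contribute an independent symmetric variable. By Stirling's formula, $\Pr(S\ge K^{3/4})\ge e^{-c\sqrt K}$ for an absolute constant $c$. The gap is therefore at least $K^{-1/4}/4$ with probability at least $p=e^{-c\sqrt K}/2$.

Let $\mathcal R$ consist of $m=\lfloor K\log(2K)/p\rfloor+1$ independent draws, so that $\log m=O(\sqrt K)$. The probability that some action sequence has a smaller gap under every draw is at most $(2K)^Ke^{-pm}<1$. A suitable class therefore exists. ∎

For fixed $\delta$ and $N=K^2$, every term of (2) other than $\epsilon_{\rm opt}$ is $\tilde O(K^{-1/2})$ on this instance. So $\epsilon_{\rm opt}$ cannot be replaced by $\tilde O(1/\sqrt K)$ with a constant independent of the reward class.
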